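# A short proof for private estimation of degenerate U statistics

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chaudhuri, Loh, Pandey and Sarkar showed that the mean of a bounded degenerate kernel can be estimated under pure differential privacy with private error of order $n^{-3/2}\log n$. We give a short, self-contained proof of their guarantee. Their estimator edits every subset that contains an atypical point. Ours subtracts from the U statistic the amounts by which its centered Hájek projections exceed a threshold. Its sensitivity can be read off a single identity, with no inclusion–exclusion and no maximization to smooth the noise scale. Both private error terms improve by a factor of $1+1/\epsilon$, and neither the variance nor the sub-Gaussian constant of the kernel has to be known.

**Keywords:** U statistics, private estimation, degenerate kernel, Hájek projection, smooth sensitivity

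## 1. Introduction

A U statistic $U_n$ estimates $\theta=\mathbb E[h(X_1,\dots,X_k)]$ by averaging the kernel $h$ over all $k$-subsets of a sample of size $n$. For degenerate kernels, which are common in goodness-of-fit testing, the error of $U_n$ is $O(1/n)$. Its global sensitivity is also of order $1/n$, so standard private mean estimators (Dwork et al., 2006; Biswas et al., 2020) add at least as much error as sampling does.

Chaudhuri et al. (2024a) overcame this by extending an edge density estimator of Sealfon and Ullman (2019). Their main result, Theorem 17, concerns a degenerate kernel that is bounded by $C$, has variance $\zeta_k$, and is sub-Gaussian$(K\zeta_k)$. It asserts $2\epsilon$-differential privacy and, with probability $0.99$, error

$$O\left(\sqrt{\mathrm{Var}(U_n)}+\Big(1+\frac1\epsilon\Big)\left[\frac{k^{3/2}\sqrt{K\zeta_k}\,\log n}{n^{3/2}\epsilon}+\frac{k^2C(1+1/\epsilon)\log n}{n^2\epsilon}\right]\right).\tag{1}$$

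Their algorithm overwrites the kernel on each subset that meets a set of bad indices. The proof controls the projections of the overwritten kernel, corrects for subsets with several bad indices by inclusion–exclusion, and builds a smooth envelope of the resulting sensitivity bound. It also imports a private variance estimator, whose guarantee requires bounds on $\zeta_k$ and a large enough sample. A later version (Chaudhuri et al., 2024b) uses fractional weights on subsets, and Hung (2026) follows that analysis for $k=2$ with explicit constants. Pandey et al. (2026) use smooth sensitivity to build confidence regions for degenerate U statistics.

This raises two questions:

1. Can the sensitivity be bounded without tracking how subsets meet the bad indices?
2. Can the imported variance estimator be avoided?

The answer to both is yes. A single point affects $U_n$ only through its own projection, and it does so linearly. Subtracting the excess of each projection therefore cancels the influence of an outlier exactly. The threshold can then be chosen by one draw from the exponential mechanism. Theorem 9 obtains (1) in this way, for every $n\ge2$ and $\epsilon>0$, and without the factor in front of the bracket.

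Theorem 9 concerns a simpler estimator than the original Algorithm 3. Appendix A.2 shows that the same identity also gives a short analysis of Algorithm 3 itself, whose privacy parameter has to be rescaled by a constant.

Several ingredients are borrowed. The counting rule in Lemma 3 is due to Sealfon and Ullman (2019). Its use for Hájek projections, and the concentration argument for those projections, come from Chaudhuri et al. (2024a). Cauchy noise with a slowly varying scale is due to Nissim et al. (2007). Our correction is a relative of the trimmed jackknife of Hinkley and Wang (1980). The threshold is a private quantile (McSherry and Talwar, 2007; Smith, 2011), as in the clipped means of Huang et al. (2021), and Dong and Yi (2023) also use dyadic scales to make the rank error doubly logarithmic.

Section 2 fixes notation, and Section 3 analyzes the estimator for a given threshold. Section 4 chooses the threshold and proves the theorem. Sections 5 and 6 contain applications and a discussion.

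## 2. Background and problem setup

Let $n\ge 2$, $1\le k\le n$ and $\rho:=k/n$. Let $h:\mathcal X^k\to\mathbb R$ be symmetric with $\sup h-\inf h\le C$ for a known $C>0$. (If $|h|\le C$, replace $C$ by $2C$.) For a dataset $\mathbf X=(X_1,\dots,X_n)$, let $U_n$ be the average of $h(X_S)$ over all $k$-subsets $S\subseteq[n]$. We write $\mathrm{clip}_\tau$ for the projection onto $[-\tau,\tau]$. All constants in $O(\cdot)$ are absolute.

### 2.1. Differential privacy

**Definition 1** (Dwork et al., 2006) *Two datasets are adjacent if they differ in one entry. An algorithm is $\epsilon$-differentially private if, between adjacent datasets, the probability of each set of outputs changes by a factor of at most $e^\epsilon$.*

We use basic composition: running one $\epsilon$-private algorithm, and then a second that is $\epsilon$-private for each fixed output of the first, is $2\epsilon$-private.

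### 2.2. U statistics and their projections

Let $\hat h_i$ and $\hat\sigma_i$ be the mean and standard deviation of $h(X_S)$ when the data are fixed and $S$ is uniform among the $k$-subsets containing $i$. We call $\hat h_i$ the *Hájek projection* at $i$, and set

$$d_i:=\hat h_i-U_n .$$

Note that $U_n$ is the average of the $\hat h_i$.

For i.i.d. data, let $\zeta_1:=\mathrm{Var}(\mathbb E[h\mid X_1])$ and $\zeta_k:=\mathrm{Var}(h)$, where $h=h(X_1,\dots,X_k)$. The kernel is *degenerate* if $\zeta_1=0$. It is *sub-Gaussian*$(K\zeta_k)$ if $\mathbb Ee^{t(h-\theta)}\le e^{K\zeta_kt^2/2}$ for all real $t$. The only result on U statistics that we quote is classical.

**Lemma 2** (Hoeffding, 1963; Serfling, 1980, Sections 5.2.1 and 5.6.1) *Let $V$ be a U statistic of degree $r$ in $N$ i.i.d. variables. Suppose its kernel has variance at most $\sigma^2$ and takes values in an interval of length $C$. With $m=\lfloor N/r\rfloor$, for all $t>0$,*

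$$\mathrm{Var}(V)\le\frac{\sigma^2}{m},\qquad \mathbb P(|V-\mathbb EV|>t)\le2\exp\Big(-\frac{mt^2}{2\sigma^2+2Ct/3}\Big).$$

## 3. Main results

In this section the data are arbitrary. Let $\mathbf X$ and $\mathbf X'$ differ only at index $j$, and mark quantities computed from $\mathbf X'$ with a prime. Since $U_n-\rho\hat h_j=\binom nk^{-1}\sum_{S\not\ni j}h(X_S)$, we have

$$U_n-\rho\hat h_j=U_n'-\rho\hat h_j'.\tag{2}$$

The index $j$ lies in a fraction $\rho$ of all $k$-subsets, and in a fraction $\frac{k-1}{n-1}\le\rho$ of those containing a given $i\ne j$. Hence, with $\Delta:=\frac{(2k-1)C}{n-1}\le4\rho C$, for all $i\neq j$,

$$|U_n-U_n'|\le\rho C\le\Delta,\qquad |d_i-d_i'|\le\Delta,\qquad|\hat\sigma_i-\hat\sigma_i'|\le C\sqrt\rho.\tag{3}$$

The last bound is the triangle inequality for standard deviations.

For $z\in\mathbb R^n$, let $H(z)$ be the least integer $\ell\ge0$ such that at most $\ell$ coordinates of $z$ exceed $\ell$. In particular, $H(z)=0$ exactly when $\max_iz_i\le0$.

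**Lemma 3** *If $|z_i-z_i'|\le1$ for all $i\ne j$, then $|H(z)-H(z')|\le1$.*

**Proof** For $\ell=H(z)$, we have $\{i:z'_i>\ell+1\}\subseteq\{i:z_i>\ell\}\cup\{j\}$, so $H(z')\le\ell+1$. Now exchange $z$ and $z'$. ■

---

**Algorithm 1 ClippedHájek**$(\mathbf X,h,C,\epsilon,\xi)$

1. $L\leftarrow H\big(((|d_i|-\xi)/\Delta)_{i\in[n]}\big)$ and $\tau\leftarrow\xi+\Delta L$
2. $f\leftarrow U_n-\rho\sum_ie_i$, where $e_i=d_i-\mathrm{clip}_\tau(d_i)$
3. $s\leftarrow\frac{6\rho}{\epsilon}(\tau+\Delta+\Delta/\epsilon)$
4. **return** $f+sZ$, where $Z$ is standard Cauchy

---

The threshold is raised from $\xi$ in steps of $\Delta$ until the number of nonzero excesses $e_i$ is at most the number $L$ of steps taken.

**Proposition 4** *For every $\xi\ge0$, Algorithm 1 is $\epsilon$-differentially private. On every dataset, with probability at least $0.999$, its output differs from $U_n$ by at most*

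$$\rho\sum_i(|d_i|-\xi)_++O\Big(\frac\rho\epsilon\Big(\xi+\max_i|d_i|+\Delta+\frac\Delta\epsilon\Big)\Big).\tag{4}$$

**Proof** **Privacy.** By Eq 3 and Lemma 3, $|L-L'|\le1$, so $|\tau-\tau'|\le\Delta$. Substituting $e_j=\hat h_j-U_n-\mathrm{clip}_\tau(d_j)$ into the definition of $f$ gives

$$f=(U_n-\rho\hat h_j)+\rho\Big[U_n+\mathrm{clip}_\tau(d_j)-\sum_{i\ne j}e_i\Big].\tag{5}$$

By Eq 2, the first term is the same for both datasets. Inside the bracket, $U_n$ changes by at most $\Delta$ and the clipped term by at most $\tau+\tau'$. Each $e_i$ is 1-Lipschitz in $d_i$ and in $\tau$, so for $i\ne j$ it changes by at most $2\Delta$. At most $L+L'$ of the $e_i$ are nonzero in either dataset. Therefore

$$|f-f'|\le\rho\big(2\xi+\Delta+3\Delta(L+L')\big).\tag{6}$$

By symmetry, assume $L\le L'$. Then $|f-f'|\le6\rho(\tau+\Delta)$ and $0\le s'-s\le6\rho\Delta/\epsilon$, so

$$|f-f'|+|s-s'|\le\epsilon s.$$

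The output has log-density $\log\frac{s}{\pi(s^2+(x-f)^2)}$ at $x$. Its partial derivatives in $f$ and $s$ are

$$\frac{2(x-f)}{s^2+(x-f)^2}\qquad\text{and}\qquad\frac1s\cdot\frac{(x-f)^2-s^2}{(x-f)^2+s^2},$$

and both are at most $1/s$ in absolute value. Along the segment from $(f,s)$ to $(f',s')$, the log-density thus changes by at most $\epsilon$.

**Utility.** Since $\tau\ge\xi$, the first term of Eq 4 bounds $|f-U_n|$. If $L\ge1$, minimality of $L$ gives some $|d_i|>\tau-\Delta$. Hence $\tau\le\xi+\max_i|d_i|+\Delta$ in all cases. Finally, $\mathbb P(|Z|>1000)<0.001$. ■

**Remark 5** *A subset with several outliers is corrected once for each of them. This does no harm, because Eq 5 is exact however the subsets overlap.*

## 4. Private estimation for degenerate U statistics

**Setting.** In the accuracy statements below, the data are i.i.d., and $h$ is degenerate and sub-Gaussian$(K\zeta_k)$. Let $\sigma_i^2:=\mathrm{Var}(h(X_S)\mid X_i)$ for any $S\ni i$, and put

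$$\lambda:=\log(3000n),\qquad\gamma:=2\sqrt{\rho\lambda},\qquad\sigma_*:=2\sqrt{K\zeta_k\lambda}.$$

### 4.1. Concentration of Hájek projections

The two lemmas of this subsection are proved in Appendix A.1.

**Lemma 6** *With probability at least $0.998$, for all $i\in[n]$,*

$$\sigma_i\le\sigma_*,\qquad|\hat h_i-\theta|\le\gamma(\sigma_i+C\gamma/3),\qquad|\hat\sigma_i-\sigma_i|\le4C\gamma .$$

**Remark 7** *Suppose that, like Chaudhuri et al. (2024a), we are given $K$ and a private $\tilde\zeta_k\in[\zeta_k,2\zeta_k]$. Then the proof of (1) ends here. Take $\xi=2\gamma(2(K\tilde\zeta_k\lambda)^{1/2}+C\gamma/3)$. The first two bounds of Lemma 6 give $\max_i|d_i|\le\xi$, and Proposition 4 with Chebyshev's inequality gives (1). The rest of this section dispenses with $K$ and $\tilde\zeta_k$.*

A private threshold may overlook the few largest $\sigma_i$. The next lemma shows that those indices contribute little.

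**Lemma 8** *Fix $J>0$. With probability at least $0.998$, every $y\ge0$ that is exceeded by fewer than $J$ of the $\sigma_i$ satisfies*

$$\sum_{i:\ y<\sigma_i\le\sigma_*}|\hat h_i-\theta|=O(J\sqrt\rho\,\sigma_*).$$

### 4.2. Algorithm for degenerate U statistics

---

**Algorithm 2 AdaptiveClippedHájek**$(\mathbf X,h,C,\epsilon)$

1. $G\leftarrow\{2^{-a}C:a=0,1,\dots,\lceil\log_2n\rceil\}$ and $J\leftarrow\frac4\epsilon\log(1000|G|)$
2. $N(u)\leftarrow H\big(((\hat\sigma_i-u)/(C\sqrt\rho))_{i\in[n]}\big)$ for $u\in G$, with $N(u)=\infty$ for $u\notin G$
3. Draw $u\in G$ with probability proportional to $e^{-\epsilon q(u)/2}$, where $q(u)=\max\{N(u),\,J-N(u/2)\}$
4. $y\leftarrow u+JC\sqrt\rho+4C\gamma$ and $\xi\leftarrow2\gamma(y+C\gamma)$
5. **return** ClippedHájek$(\mathbf X,h,C,\epsilon,\xi)$

---

The loss $q$ favors a scale $u$ such that few $\hat\sigma_i$ lie far above $u$, while some lie above $u/2$. The algorithm evaluates $h$ once on each subset and uses $O(k\binom nk+n\log n)$ further operations.

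**Theorem 9** *For every $\epsilon>0$, Algorithm 2 is $2\epsilon$-differentially private. If $h$ is degenerate and sub-Gaussian$(K\zeta_k)$, then with probability at least $0.99$ its output satisfies*

$$|\mathcal A(\mathbf X)-\theta|=O\left(\sqrt{\mathrm{Var}(U_n)}+\frac{k^{3/2}\sqrt{K\zeta_k}\,\log n}{n^{3/2}\epsilon}+\frac{k^2C(1+1/\epsilon)\log n}{n^2\epsilon}\right).$$

**Proof** **Privacy.** By Eq 3 and Lemma 3, each $q(u)$ changes by at most 1 between adjacent datasets. Each weight in step 3, and the sum of the weights, then changes by a factor of at most $e^{\epsilon/2}$. So $u$ is $\epsilon$-private. Since $\xi$ depends on the data only through $u$, Proposition 4 and composition give the claim.

**Utility.** We have $N(C)=0$, so there is a least $u_0\in G$ with $N(u_0)\le J/2$, and it satisfies $q(u_0)\le J/2$. Hence

$$\mathbb P(q(u)\ge J)\le|G|e^{-\epsilon J/4}=0.001.$$

Assume that $q(u)<J$, that the conclusions of Proposition 4 and Lemmas 6 and 8 hold, and that $|U_n-\theta|\le\sqrt{1000\,\mathrm{Var}(U_n)}$. By Chebyshev's inequality and a union bound, this has probability at least $0.993$. We now bound the two terms of Eq 4. Since $\log(1000|G|)=O(\sqrt\lambda)$, we have $J\sqrt\rho=O(\gamma/\epsilon)$.

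First, $N(u)<J$, so fewer than $J$ of the $\hat\sigma_i$ exceed $u+JC\sqrt\rho$. By Lemma 6, fewer than $J$ of the $\sigma_i$ exceed $y$, and every other index has $|\hat h_i-\theta|\le\xi/2$. The function $\phi(x)=(|x-\theta|-\xi/2)_+$ is convex, and $U_n$ is the average of the $\hat h_i$. So, by Jensen's inequality and Lemma 8,

$$\sum_i(|d_i|-\xi)_+\le\sum_i\big(\phi(\hat h_i)+\phi(U_n)\big)\le2\sum_i\phi(\hat h_i)\le2\sum_{i:\,\sigma_i>y}|\hat h_i-\theta|=O(\gamma\sigma_*/\epsilon).$$

Second, $N(u/2)>0$, so either $u=\min G\le C/n\le C\gamma$ or some $\hat\sigma_i$ exceeds $u/2$. In both cases $u\le2\sigma_*+8C\gamma$. Thus

$$\xi=O\big(\gamma\sigma_*+C\gamma^2(1+1/\epsilon)\big).$$

The same bound holds for $\max_i|d_i|\le2\max_i|\hat h_i-\theta|$ by Lemma 6, and for $\Delta+\Delta/\epsilon$ because $\Delta\le C\gamma^2$.

Eq 4 now gives

$$|\mathcal A(\mathbf X)-U_n|=O\Big(\frac\rho\epsilon\big(\gamma\sigma_*+C\gamma^2(1+1/\epsilon)\big)\Big).$$

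Substituting $\gamma\sigma_*=4\lambda\sqrt{\rho K\zeta_k}$ and $\gamma^2=4\rho\lambda$ completes the proof. ■

## 5. Applications

### 5.1. A known concentration radius

Let $\epsilon=O(1)$, and suppose $\max_i|d_i|\le\xi$ for a known $\xi$. Proposition 4 then gives private error $O\big(\frac{k\xi}{n\epsilon}+\frac{k^2C}{n^2\epsilon^2}\big)$, whether or not $h$ is degenerate. This is the constant-probability form of Theorem 2 in Chaudhuri et al. (2024b), without its term $k^3C/(n\epsilon)^3$.

### 5.2. Graphs with concentrated degrees

Section 3 uses only that the values $h(X_S)$ are bounded, and that those with $j\notin S$ do not change. It therefore applies to the edge indicators of a graph under node privacy. If $\epsilon=O(1)$ and all degrees lie within a known $D$ of their mean, the edge density is estimated to within $O\big(\frac{D}{\epsilon n^2}+\frac1{\epsilon^2n^2}\big)$ with probability $0.999$. Sealfon and Ullman (2019) prove this rate in root mean square.

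## 6. Discussion

The privacy proof is short because the correction is a sum over points rather than subsets. The changed point contributes one clipped value, and every other contribution is either zero or moves by at most $2\Delta$. The variance estimate can be dropped because the union bound in Lemma 6 already costs a factor of $\sqrt{\log n}$. That factor also pays for the $O(\epsilon^{-1}\log\log n)$ indices that a private threshold overlooks. We have not optimized constants. As in the original theorem, the kernel must be bounded and all $\binom nk$ subsets are visited.

## Appendix A.1. Proofs of Lemmas 6 and 8

If $\zeta_k=0$, then $h=\theta$ almost surely and both lemmas are trivial. Assume $\zeta_k>0$, which forces $k\ge2$. Given $X_i$, the projection $\hat h_i$ is a U statistic of degree $k-1$ in the other points. Its kernel has variance $\sigma_i^2$ and, by degeneracy, mean $\theta$. Lemma 2 therefore applies with

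$$m=\Big\lfloor\frac{n-1}{k-1}\Big\rfloor\ge\frac1{2\rho}=\frac{2\lambda}{\gamma^2}.$$

**Proof of Lemma 6** Averaging the sub-Gaussian inequality over $t\sim\mathcal N(0,1/(2K\zeta_k))$ gives $\mathbb Ee^{(h-\theta)^2/(4K\zeta_k)}\le\sqrt2$. By Jensen's inequality, the same holds with $\sigma_i^2$ in place of $(h-\theta)^2$. So $\mathbb P(\sigma_i>\sigma_*)\le\sqrt2e^{-\lambda}$.

Let $t_i=\gamma(\sigma_i+C\gamma/3)$. Then

$$mt_i^2\ge2\lambda(\sigma_i+C\gamma/3)^2\ge\lambda(2\sigma_i^2+2Ct_i/3),$$

so $|\hat h_i-\theta|\le t_i$ except with probability $2e^{-\lambda}$.

The kernel $(h-\theta)^2/C$ takes values in $[0,C]$. Given $X_i$, it has mean $\sigma_i^2/C$ and variance at most $\sigma_i^2$. The same computation shows that, except with probability $2e^{-\lambda}$,

$$|\hat\sigma_i^2+(\hat h_i-\theta)^2-\sigma_i^2|\le Ct_i.$$

As $(\hat h_i-\theta)^2\le Ct_i$, we get

$$|\hat\sigma_i-\sigma_i|\,(\hat\sigma_i+\sigma_i)\le2Ct_i\le4C\gamma\max\{\sigma_i,C\gamma\}.$$

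If $|\hat\sigma_i-\sigma_i|>4C\gamma$, then $\hat\sigma_i+\sigma_i\ge\max\{\sigma_i,C\gamma\}$, contradicting this inequality. The total failure probability over all $i$ is at most $6ne^{-\lambda}=0.002$. ■

**Proof of Lemma 8** If $J\le1$, the sum is empty. Otherwise let $p=\min\{1,4000J/n\}$, and fix a quantile $t$ with $\mathbb P(\sigma_1>t)\le p\le\mathbb P(\sigma_1\ge t)$, taking $t=-1$ if $p=1$.

If $p<1$, the number of $i$ with $\sigma_i\ge t$ is binomial with mean $\mu\ge4000J$. By Chebyshev's inequality, it is at least $\mu/2\ge J$ except with probability $4/\mu\le0.001$. On that event, every $y$ in the statement satisfies $y\ge t$. If $p=1$, this holds automatically.

By the variance bound in Lemma 2, $\mathbb E[|\hat h_i-\theta|\mid X_i]\le\sigma_i\sqrt{2\rho}$. Hence

$$\mathbb E\sum_{i:\ t<\sigma_i\le\sigma_*}|\hat h_i-\theta|\le np\,\sigma_*\sqrt{2\rho}\le4000J\sigma_*\sqrt{2\rho}.$$

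Markov's inequality at level $0.001$ finishes the proof. ■

## Appendix A.2. The original algorithm

This appendix is not needed for Theorem 9. It derives (1) for Algorithm 3 of Chaudhuri et al. (2024a). That algorithm is defined relative to an $\epsilon$-private subroutine that uses a separate sample and returns $\tilde\zeta_k\in[\zeta_k,2\zeta_k]$ except with probability $\alpha$. We take $\alpha=0.001$.

In our notation, it sets

$$\xi=2\Big(4\sqrt{\rho K\tilde\zeta_k}+\tfrac43\rho C\Big)\log\frac{12n}{\alpha},$$

replaces $L$ by $\max\{L,1\}$, and lets $B=\{i:|d_i|>\tau\}$ with $\tau=\xi+\Delta L$. Eq 6 remains valid, since we still have $|L-L'|\le1$ and $|B|\le L$. With $\mathbb E_S$ the average over $k$-subsets, define

$$\tilde U_n=U_n-\mathbb E_S\big[(h(X_S)-U_n)\mathbb 1\{S\cap B\ne\emptyset\}\big],\qquad g(L)=4\rho L\Big(2\xi+\frac{17kCL}{n-1}\Big).$$

The output is $\tilde U_n+\tilde sZ$, where $Z$ has the $t_3$ distribution and $\tilde s=\epsilon^{-1}\max_{\ell\in\mathbb Z_{\ge0}}e^{-\epsilon\ell}g(L+\ell)$, as in their Eq 17.

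**Privacy.** Replacing the indicator by $|S\cap B|$ turns $\tilde U_n$ into $U_n-\rho\sum_{i\in B}d_i$, which is within $\rho L\tau$ of $f$. The replacement costs at most $C\,\mathbb E_S\binom{|S\cap B|}2\le\rho\Delta L^2/2$. So

$$|\tilde U_n-f|\le\rho\big(L\xi+\tfrac32\Delta L^2\big).$$

With Eq 6 and $L'\le2L$, this gives $|\tilde U_n-\tilde U_n'|\le\rho(5L\xi+18\Delta L^2)\le g(L)\le\epsilon\tilde s$. Shifting $\ell$ by one gives $|\log\tilde s-\log\tilde s'|\le\epsilon$.

Up to a constant, the output has log-density $3\log\tilde s-2\log(3\tilde s^2+(x-\tilde U_n)^2)$. Its derivatives in $\tilde U_n$ and in $\log\tilde s$ are at most $2/\tilde s$ and $3$ in absolute value (cf. Bun and Steinke, 2019). The release is thus $5\epsilon$-private for each $\xi$. So is the whole algorithm, because the two samples are disjoint. Running it with $2\epsilon/5$ in place of $\epsilon$ makes it $2\epsilon$-private.

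**Utility.** When the subroutine succeeds and Lemma 6 holds, $\max_i|d_i|\le\xi$. Then $L=1$, $\tilde U_n=U_n$, and

$$\epsilon\tilde s=O\big(\rho\xi(1+1/\epsilon)+\rho\Delta(1+1/\epsilon)^2\big).$$

Chebyshev's inequality for $U_n$ and $Z$ gives (1) with probability at least $0.99$.

**Remark A.1** *Some rescaling of $\epsilon$ is necessary. If $\zeta_k$ is known to within a factor of 2, the subroutine may return a constant, and then $\xi<1/4$ for large $n$. Take $h(x_1,x_2)=(x_1+x_2)/2$ on $\{0,1\}$ with $C=1$, and adjacent datasets with one and two entries equal to 1. Then $L=1$ and $L'=2$. For $\epsilon<\log2$, the inequality $g(2)\ge2g(1)$ gives $\tilde s'=e^\epsilon\tilde s$. The ratio of the output densities therefore tends to $e^{3\epsilon}>e^{2\epsilon}$ as $x\to\infty$.*
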